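\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}{\varsigma}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{An Error Bound for a Deterministic Closure of the Multi-Stage Queuing Model, and the Shape of the Leading Front}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a series of M/M/s queues that have a common maximum rate and at most $S$ servers each. The system starts empty and receives Poisson input at an arbitrary locally bounded, time-dependent rate. We prove that a deterministic closure with one variable per stage predicts the number of units that have left stage $k$ by time $t$. If the prediction is $H$, the mean absolute error is at most $C(H^{10/11}L^{8/11}+L^{8})$, where $L=\log(2+k+H)$ and $C$ depends only on $S$. For nondecreasing input, the closure never overestimates the mean. We then determine the leading front when the input is constant, the numbers of servers have limiting frequencies, and the smallest number $s$ is at least two and has positive frequency. The front holds on the order of $k^{(s-1)/(2s)}$ units and has a deterministic self-similar shape, and the time of the first output obeys a Gumbel law.
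\end{abstract}

\section{Introduction}

The transient law of a queuing network with time-dependent input is rarely available, and in practice it is replaced by a small system of ordinary differential equations. Examples are the negative binomial closure of Rothkopf and Oren \cite{RO} and the pointwise stationary fluid flow approximation \cite{Agnew,WTB} (see the survey \cite{SSS}). The accuracy of such closures is usually judged by simulation.

Daneshvar, Barnard, Hauck, and Timofeyev \cite{DBHT} modeled the flow of information in a processor by a long series of M/M/s queues, where the number of servers plays the role of a throttling threshold. They extended the negative binomial closure to this system and proved that the resulting equations are well-posed. Their simulations show good agreement with the Markov chain over hundreds of stages, and a leading front whose speed depends only on the average threshold. Two questions remain. Since every stage adds an error, does any closure of this kind stay accurate as the number of stages grows? And what is the leading front of the stochastic model?

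In this paper, we address both questions for systems that start empty and whose stages have the same maximum rate and thresholds at most $S$. Let $D_k(t)$ be the number of units that have left stage $k$ by time $t$, and let $H_k(t)$ be the value predicted by the pointwise stationary closure. Theorem~\ref{th:main} states that
\begin{equation}\label{eq:intro}
\bE\,|D_k(t)-H_k(t)|\le \eps H_k(t)+C\eps^{-10}\log^8(k/\eps),\qquad 0<\eps\le\tfrac12 ,
\end{equation}
where $C$ depends only on $S$. The stage, the time, the order of the thresholds, and the locally bounded input rate are arbitrary; overloads, shocks, and vanishing densities are all allowed. Thus the relative error is small as soon as the prediction is much larger than $\log^8(2k)$. Theorem~\ref{th:mono} adds that $\bE D_k(t)\ge H_k(t)$ if the input rate is nondecreasing.

Because the error in \eqref{eq:intro} is measured against $H_k(t)$ itself, the bound remains useful at the front, where the density tends to zero. Suppose that the input is constant, the thresholds have limiting frequencies, and the smallest threshold $s$ is at least two and has positive frequency. Theorem~\ref{th:front} shows that the front passes stage $k$ in a time of order $\sqrt k$, holds on the order of $k^{(s-1)/(2s)}$ units, and follows a self-similar solution of $W_r=\frac12W_{zz}-W_z^{s+1}$. Theorem~\ref{th:gumbel} shows that the first output precedes the center of the front by a time of order $\sqrt{k\log k}$, with an explicit constant and Gumbel fluctuations. Single-server queues behave differently: their front is random, and its departure times are described by random matrices \cite{GW,Bar}.

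The closest rigorous results that we know of concern particular scaling limits. Mandelbaum, Massey, and Reiman \cite{MMR} treat a fixed network with growing arrival rates and numbers of servers. The model is also a zero-range process. For asymmetric processes of this type, hydrodynamic limits without a rate were proved in \cite{Rez}, and with site disorder in \cite{BMRS}; these limits do not resolve a layer of $o(k)$ units. Marahrens, Menegaki, and Mouhot \cite{MMM} obtain rates for symmetric zero-range processes with smooth, positive profiles.

The novel ingredient here is an exact formula for the error made at one stage, together with an estimate showing that the $n$th stage with a given threshold contributes only with weight $1/n$. Several other ideas are borrowed. The formula is a nonstationary form of Burke's theorem \cite{Burke}, and summing such errors is a consistency--stability argument in the spirit of \cite{MMM}. The covariance identity and the monotonicity of low-priority units are familiar from the work of Bal\'azs, Komj\'athy, and Sepp\"al\"ainen \cite{BKS}. Our regularization is a multiplicative version of inf- and sup-convolution \cite{LL}. The self-similar profile was constructed by Bidaut-V\'eron and Dao \cite{BVD}.

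Section~\ref{sec:model} describes the model and its monotonicity properties. Section~\ref{sec:closure} introduces the closure and proves the error bound. Section~\ref{sec:front} treats the front, and Section~\ref{sec:concl} contains conclusions. A calculation for the stationary distribution is given in the Appendix.

\section{Model for the Flow of Information}\label{sec:model}

Let $\sigma_k(t)\in\N=\{0,1,\dots\}$ be the number of units at stage $k\ge1$, with $\sigma_k(0)=0$. Units enter stage 1 as a Poisson process $D_0$ with a measurable, locally bounded rate $c_0(t)\ge0$; we set $c_0(t)=0$ for $t<0$. We choose the unit of time so that the common maximum processing rate is one. A unit then moves from stage $k$ to stage $k+1$ at rate
\[
v_k(\sigma_k)=\min\{\sigma_k/s_k,1\},\qquad s_k\in\{1,\dots,S\}.
\]
The threshold $s_k$ is denoted by $\sigma_*^{(k)}$ in \cite{DBHT}. Equivalently, stage $k$ has $s_k$ servers whose service times are exponential with mean $s_k$. Later stages do not affect earlier ones, so the total number of stages need not be specified. Note that $\sigma_k=D_{k-1}-D_k$.

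Until Section~\ref{sec:front}, $C$ denotes positive constants that depend only on $S$, and $x\asymp y$ means $C^{-1}y\le x\le Cy$.

\subsection{Stationary Distribution of One Stage}

A stage with threshold $s$ and constant input rate $\lambda\in[0,1)$ has the stationary distribution
\[
\pi_\lambda(n)\propto\frac{\lambda^n}{v(1)\cdots v(n)},\qquad\text{so that}\qquad v(n)\pi_\lambda(n)=\lambda\pi_\lambda(n-1).
\]
Let $m(\lambda)$ be its mean and $\chi(\lambda)=\lambda m'(\lambda)$ its variance. We also set
\[
\ell=\chi-m,\qquad g(\lambda)=m(\lambda)-s\lambda,\qquad w_s(\lambda)=\frac{\lambda^{s+1}}{(1-\lambda)^2}.
\]
A subscript $k$ on $m,\chi,\ell,g$ refers to the threshold $s_k$. We write $\pi(\varphi)$ for the mean of $\varphi$ under $\pi$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:stat}
Let $0<\lambda<1$.
\begin{enumerate}[label=(\roman*)]
\item The function $m$ is increasing and convex, and $m\asymp\lambda/(1-\lambda)$, $\chi\asymp\lambda/(1-\lambda)^2$, $\ell\asymp w_s$, and $0\le g\le Cw_s$. As $\lambda\to0$, $g(\lambda)=\frac{s^s}{s!}\lambda^{s+1}(1+O(\lambda))$.
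\item There is a distribution $\pi^\sharp_\lambda$ on $\N$, stochastically larger than $\pi_\lambda$ and with mean at most $C/(1-\lambda)$, such that for every $\psi$ of polynomial growth, with $\varphi(n)=\psi(n+1)-\psi(n)$,
\begin{equation}\label{eq:cov}
\lambda\frac{d}{d\lambda}\pi_\lambda(\psi)=m(\lambda)\,\pi_\lambda(\varphi)+\ell(\lambda)\,\pi^\sharp_\lambda(\varphi).
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{A Stage as a Map of Point Processes}

A \emph{stream} $X$ is a collection of points in $\R$, possibly repeated, such that the number $X(t)$ of points in $(-\infty,t]$ is finite for every $t$. We write $X^t$ for the part of $X$ in $(-\infty,t]$, and $\Pi(G)$ for the Poisson stream with mean function $G$. An initially empty stage turns an arrival stream $X$ into a random departure stream $KX$. For a function $u$ of streams, put
\[
Ku(X)=\bE\,u(KX),\qquad \nabla_xu(X)=u(X+\delta_x)-u(X).
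\]

\begin{definition}
Fix a time $t_*$. The class $\cU$ consists of the measurable functions $u$ that depend only on $X^{t_*}$, vanish on the empty stream, and are such that $\nabla_xu(X)$ lies in $[0,1]$, is nonincreasing in $x$, and does not increase when points are added to $X$.
\end{definition}

For example, $f(X(t_*))$ belongs to $\cU$ if $f$ is concave on $\N$, $f(0)=0$, and the increments of $f$ lie in $[0,1]$.

\begin{lemma}\label{lem:U}
Let $u\in\cU$ and $F(G)=\bE\,u(\Pi(G))$, and let $r\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $Ku\in\cU$.
\item If $X(t)\le Y(t)+r$ for all $t$, then $u(X)\le u(Y)+r$. If $G\le\tilde G+r$, then $F(G)\le F(\tilde G)+r$.
\item $F(\theta G)\le\theta F(G)$ for $\theta\ge1$, and $F(\theta G)\ge\theta F(G)$ for $0\le\theta\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\sigma(\cdot)$ be the queue length produced by $X$. Give an extra arrival at time $x$ the lowest priority, so that it is served at rate $v(\sigma+1)-v(\sigma)$. This realizes $K(X+\delta_x)$ as $KX+\delta_Z$, where
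\[
\Pr[Z>z\mid\sigma]=\exp\Big(-\frac1s\int_x^z\mathbf 1\{\sigma(t)<s\}\,dt\Big),\qquad z\ge x.
\]
Hence $\nabla_xKu(X)=\bE\,\nabla_Zu(KX)$, and $Z$ is stochastically increasing in $x$ and in $\sigma$. By the same coupling, adding points to $X$ increases $\sigma$ and adds points to $KX$. The claim follows.

(ii) Deleting the first $\lfloor r\rfloor$ points of $X$ lowers $u$ by at most $r$. From what remains, $Y$ is obtained by moving points earlier and adding points, and neither operation lowers $u$. For the second claim, take a unit-rate Poisson process $\cN$ and use $\cN(G)\le[\cN(r+\tilde G)-\cN(r)]+\cN(r)$.

(iii) The derivative of $\theta\mapsto F(\theta G)$ is $\int\bE\,\nabla_xu(\Pi(\theta G))\,dG(x)$, which is nonincreasing, and $F(0)=0$.
\end{proof}

\section{Deterministic Closure}\label{sec:closure}

Let $\Phi_k:[0,\infty)\to[0,1)$ be the inverse of $m_k$. It is increasing and concave; for negative arguments we set it to zero. The pointwise stationary closure \cite{Agnew,WTB} replaces $\bE\,v_k(\sigma_k)$ by $\Phi_k(\rho_k)$, where $\rho_k$ approximates $\bE\,\sigma_k$:
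\[
\rho_k'=\lambda_{k-1}-\lambda_k,\qquad \lambda_k=\Phi_k(\rho_k),\qquad\lambda_0=c_0,\qquad\rho_k=0\ \text{ for } t\le0.
\]
Its prediction for $D_k(t)$ is $H_k(t)=\int_{-\infty}^t\lambda_k$. Thus
\begin{equation}\label{eq:closure}
H_k'=\Phi_k(H_{k-1}-H_k),\qquad\text{or equivalently}\qquad H_{k-1}=H_k+m_k(H_k').
\end{equation}

We will also feed a single stage with other inputs. Let $a\ge0$ be bounded and integrable on each half-line $(-\infty,t]$, and let $I(t)=\int_{-\infty}^ta$. The \emph{response} to $I$ is the solution of
\[
G'=\Phi(I-G),\qquad G(-\infty)=0 .
\]
Its rate $\lambda=G'$ satisfies $m'(\lambda)\lambda'=a-\lambda$, so $\lambda(t)\le\sup_{x\le t}a(x)$. If $W'\ge\Phi(I-W)$ and $W(-\infty)\ge0$, then $W\ge G$, because $(G-W)_+$ cannot increase. The same holds with all inequalities reversed. We refer to this as \emph{comparison}.

\subsection{The Error of One Stage}

Let $G$ be the response to $I$. We interpolate between $K\Pi(I)$ and $\Pi(G)$. For $\tau\in\R$, let $\mu_\tau$ be the law of the following stream. Up to time $\tau$ it is $\Pi(G)$. After time $\tau$ it consists of the departures from a stage that is started at $\tau$ with $\sigma\sim\pi_{\lambda(\tau)}$ units and receives Poisson arrivals at rate $a$. All of these ingredients are independent. Given $u$, let $\psi_\tau(n)$ be the mean of $u$ under $\mu_\tau$ given $\sigma=n$, and define
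\[
\varphi_\tau(n)=\psi_\tau(n+1)-\psi_\tau(n),\qquad
B(\tau)=\pi_{\lambda(\tau)}(\varphi_\tau)-\pi^\sharp_{\lambda(\tau)}(\varphi_\tau),\qquad
e=\frac{\ell(\lambda)}{\lambda}\lambda'=\frac{\ell(\lambda)}{\chi(\lambda)}(a-\lambda).
\]
Where $\lambda=0$, we set $B=e=0$.

\begin{proposition}\label{prop:one}
If $u$ is bounded and measurable, or if $u\in\cU$, then $\tau\mapsto\mu_\tau(u)$ is locally absolutely continuous and
\begin{equation}\label{eq:dmu}
\frac{d}{d\tau}\mu_\tau(u)=-e(\tau)B(\tau).
\end{equation}
If $u\in\cU$, then $\varphi_\tau$ is nonincreasing, $0\le B\le1$, and
\begin{equation}\label{eq:one}
\bE\,Ku(\Pi(I))-\bE\,u(\Pi(G))=\int_\R e(\tau)B(\tau)\,d\tau .
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi^+_\tau(n)$ be defined as $\psi_\tau(n)$, but with one more point of the stream at $\tau$. Increasing $\tau$ adds Poisson points at rate $\lambda$ and removes the first instant of the queue dynamics. The backward equation is therefore
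\[
\partial_\tau\psi_\tau(n)=\lambda[\psi^+_\tau(n)-\psi_\tau(n)]-a\,\varphi_\tau(n)-v(n)[\psi^+_\tau(n-1)-\psi_\tau(n)].
\]
When we average over $\pi_\lambda$ and use $v(n)\pi_\lambda(n)=\lambda\pi_\lambda(n-1)$, the terms containing $\psi^+_\tau$ cancel, and we obtain
\[
\pi_\lambda(\partial_\tau\psi_\tau)=(\lambda-a)\pi_\lambda(\varphi_\tau)=-\frac{\lambda'}{\lambda}(m+\ell)\,\pi_\lambda(\varphi_\tau).
\]
By \eqref{eq:cov}, the variation of $\pi_{\lambda(\tau)}$ contributes $\frac{\lambda'}{\lambda}[m\,\pi_\lambda(\varphi_\tau)+\ell\,\pi^\sharp_\lambda(\varphi_\tau)]$. The sum of the two terms is \eqref{eq:dmu}.

Let $u\in\cU$. The initial units can be regarded as arrivals at time $\tau$. Lemma~\ref{lem:U}(i), applied to $u(X^\tau+\cdot)-u(X^\tau)$, then shows that $\varphi_\tau$ is nonincreasing with values in $[0,1]$. Hence $0\le B\le1$ by Lemma~\ref{lem:stat}(ii). Finally, $\mu_\tau(u)$ tends to $\bE\,Ku(\Pi(I))$ as $\tau\to-\infty$, and it equals $\bE\,u(\Pi(G))$ for $\tau\ge t_*$.
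\end{proof}

Given $f$ such that $u_k(X)=f(X(t_*))$ belongs to $\cU$, define
\begin{equation}\label{eq:uj}
u_{j-1}=K_ju_j,\qquad F_j(G)=\bE\,u_j(\Pi(G)),
\end{equation}
where $K_j$ is the map of stage $j$. Then $u_j\in\cU$, and $\bE f(D_k(t_*))=\bE\,u_j(D_j)=F_0(H_0)$ for $0\le j\le k$.

\begin{theorem}\label{th:mono}
Suppose that $c_0$ is nondecreasing, and let $P$ be a Poisson variable with mean $H_k(t)$. Then $\bE f(D_k(t))\ge\bE f(P)$ for every nondecreasing concave $f$ on $\N$. In particular,
\[
\bE D_k(t)\ge H_k(t)\qquad\text{and}\qquad\Pr[D_k(t)=0]\le \exp(-H_k(t)).
\]
\end{theorem}

\begin{proof}
Comparing the equation for $\rho_j$ with its time shifts shows, by induction on $j$, that every $\lambda_j$ is nondecreasing. Thus $e\ge0$ at every stage. Normalize $f$ so that $u_k\in\cU$ with $t_*=t$. Then \eqref{eq:one} gives $F_{j-1}(H_{j-1})\ge F_j(H_j)$ for $1\le j\le k$. For the last two claims, take $f(n)=n$ and $f(n)=\min\{n,1\}$.
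\end{proof}

\subsection{Analysis of the Deterministic System}

To bound the integral in \eqref{eq:one}, we first estimate $e$. Let $n_k(s)$ be the number of stages $j\le k$ with $s_j=s$. The next lemma is a discrete counterpart of a known gradient bound for viscous Hamilton--Jacobi equations (see \cite[Theorem 2.9]{BVD}).

\begin{lemma}\label{lem:slope}
There is $\kappa>0$, depending only on $S$, such that for every input and all $s\le S$, $k\ge1$, and $t$,
\[
\kappa\,(n_k(s)-1)\,w_s(\lambda_k(t))<H_k(t)+1 .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. Write $w=w_s$, $n=n_k(s)-1$, and $n'=n_{k-1}(s)-1$. We may assume that $n\ge1$. Then $k\ge2$, so $\lambda_{k-1}<1$ and $\lambda_k$ is continuously differentiable.

Suppose that the claim fails, and consider the first time at which $\kappa nw(\lambda_k)=H_k+1$. Write $\lambda$ for $\lambda_k$ at this time. Then $\kappa nw'(\lambda)\lambda_k'\ge\lambda>0$. Since $\lambda_{k-1}-\lambda=m_k'(\lambda)\lambda_k'$, it follows that
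\begin{equation}\label{eq:touch}
\kappa nw'(\lambda)(\lambda_{k-1}-\lambda)\ge\chi_k(\lambda).
\end{equation}
By \eqref{eq:closure}, the induction hypothesis, and the convexity of $w$,
\[
\kappa nw(\lambda)+m_k(\lambda)=H_{k-1}+1>\kappa n'w(\lambda_{k-1})\ge\frac{n'}{n}\big(\kappa nw(\lambda)+\chi_k(\lambda)\big).
\]
That is, $\ell_k(\lambda)<(n-n')(\kappa w(\lambda)+\chi_k(\lambda)/n)$. This forces $n-n'=1$, and hence $s_k=s$.

If $\lambda\le\frac12$, then $\chi_k(\lambda)\le C$, and $1/n\le\kappa w(\lambda)$ by the choice of the time. If $\lambda>\frac12$, then \eqref{eq:touch} gives $\chi_k(\lambda)/n\le\kappa(1-\lambda)w'(\lambda)\le C\kappa w(\lambda)$. In both cases $\ell_k(\lambda)<C\kappa w(\lambda)$, which contradicts Lemma~\ref{lem:stat}(i) if $\kappa$ is small.
\end{proof}

We next replace the $H_j$ by nearby functions for which $e$ is small from one side. Fix $k$, $t_*$, and $0<\eps\le\eps_0$, where $\eps_0\le1/16$ is a small constant depending on $S$. Set
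\begin{equation}\label{eq:param}
L_\eps=\log(k/\eps),\qquad J=\eps^{-6}L_\eps^4,\qquad T=kJ^2,\qquad q=8\eps^{-1}\log(2T).
\end{equation}
Note that $\log(2T)\le CL_\eps$.

\begin{lemma}\label{lem:reg}
Suppose that $c_0\le1-\eps$, and that $c_0=\frac12$ after time $t_*$. For each sign $\sg\in\{+1,-1\}$ there are nondecreasing Lipschitz functions $I_0,\dots,I_k$, vanishing at $-\infty$, such that
\begin{equation}\label{eq:close}
0\le\sg(I_j-H_j)\le\eps H_j+\eps^{-1}.
\end{equation}
Moreover, let $1\le j\le k$, let $G$ be the response of stage $j$ to $I_{j-1}$, and let $a,\lambda,e$ be the associated functions. Then $a,\lambda\le1-\eps/2$, $\sg(I_j-G)\ge0$, and
\begin{equation}\label{eq:ebound}
\sg e\le\frac{Cq\lambda}{n_j(s_j)},\qquad \sg e\le\frac{C\lambda}{\eps^2}\Big(\frac{q}{G+1}+\frac1T\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_j=H_j+\eps^{-2}$ and $\beta(x)=1-\exp(-x/T)$. Define $I_j=R_j-\eps^{-2}$, where
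\[
R_j(t)=\inf_{x>0}\beta(x)^{-1/q}\,Y_j(t+x)\quad\text{if }\sg=+1,\qquad
R_j(t)=\sup_{x>0}\beta(x)^{1/q}\,Y_j(t-x)\quad\text{if }\sg=-1.
\]
Then $R_j$ is nondecreasing, $R_j(-\infty)=\eps^{-2}$, and $\sg(R_j-Y_j)\ge0$. Taking $x=1$ and using $\beta(1)\ge1/(2T)$ and $Y_j'\le1$, we get $|\log(R_j/Y_j)|\le\eps/4$. This proves \eqref{eq:close}.

\emph{Comparison with the response.} Fix $x$, and put $\theta=\beta(x)^{-\sg/q}$ and $W_j=\theta Y_j(\cdot+\sg x)$. If $\sg=+1$, then $\theta\ge1$, and the concavity of $\Phi_j$ gives
\[
W_j'\ge\Phi_j(W_{j-1}-W_j)\ge\Phi_j(R_{j-1}-W_j).
\]
By comparison, $W_j\ge G+\eps^{-2}$. Taking the infimum over $x$ gives $I_j\ge G$. If $\sg=-1$, all inequalities are reversed.

\emph{Regularity of the input.} Write $R=R_{j-1}$ and $\zeta=\exp(\sg t/T)$. The function
\[
R(t)^{-\sg q}=\sup_{y\in\R}\big(1-\zeta\exp(-\sg y/T)\big)\,Y_{j-1}(y)^{-\sg q}
\]
is convex in $\zeta$. Hence $R$ is locally Lipschitz, its right derivative $a$ is right-continuous, and $aR^{-\sg q-1}/\zeta$ is nonincreasing in $\zeta$. In the sense of measures, this implies
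\begin{equation}\label{eq:da}
\sg\,da\le\big(2qa^2/R+a/T\big)\,dt .
\end{equation}

\emph{Size of the input.} Let $s=s_j$ and $n=n_j(s)$. We claim that
\begin{equation}\label{eq:asize}
a\le1-\eps/2,\qquad w_s(a)\le C\min\{\eps^{-2},R/n\}.
\end{equation}
It suffices to consider times $t$ at which $R$ is differentiable and $a>0$. The extremum defining $R(t)$ is then attained at some $x$, and the corresponding $W_{j-1}$ touches $R$ at $t$. Its factor satisfies $\theta\le1+\eps/2$, because $\theta\le R(t)/Y_{j-1}(t)$ when $\sg=+1$. Since $\lambda_{j-1}\le1-\eps$, we get $a\le1-\eps/2$ and $w_s(a)\le4\eps^{-2}\le4R$. (The same argument shows that $R_k$ is Lipschitz.) This settles the case $n\le2$. If $n\ge3$, then $a=\theta\lambda_{j-1}(t+\sg x)$, and Lemma~\ref{lem:slope} gives
\[
w_s(a)\le C\theta\,w_s(\lambda_{j-1}(t+\sg x))\le C\theta\,Y_{j-1}(t+\sg x)/n=CR(t)/n .
\]

\emph{The bound on $e$.} Fix $t$ and let $\bar a=\sup_{x\le t}a(x)$. Since $R$ is nondecreasing, \eqref{eq:asize} also holds for $\bar a$. Solving $\lambda'=(a-\lambda)/m'(\lambda)$ as a linear equation gives $\lambda(t)=\bE\,a(t-\Theta)$, where
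\[
\Pr[\Theta>y]=\exp\Big(-\int_{t-y}^t\frac{dx}{m'(\lambda(x))}\Big).
\]
The variable $\Theta$ is dominated by an exponential variable with mean $m'(\bar a)\le C(1-\bar a)^{-2}\le C\eps^{-2}$. Also, $R(t)\le R(x)(1+\eps^2(t-x))$ for $x\le t$. Therefore \eqref{eq:da} yields
\[
\sg(a-\lambda)(t)\le\bE\int_{t-\Theta}^t\Big(\frac{2q\bar a^2}{R(x)}+\frac1T\Big)dx\le\frac{C}{(1-\bar a)^2}\Big(\frac{q\bar a^2}{R(t)}+\frac1T\Big).
\]
Multiplying by $\ell/\chi\le C\lambda^s\le C\lambda\bar a^{s-1}$, we obtain $\sg e\le C\lambda\,(q\,w_s(\bar a)/R+\eps^{-2}/T)$. Both bounds in \eqref{eq:ebound} now follow from \eqref{eq:asize}, since $R\ge G+1$ and $\eps^2T\ge k\ge n$.
\end{proof}

\subsection{The Error Bound}

The quantity $B$ measures how much the value of an extra unit drops when a few more units are added to the queue. We show that it is small on average. The reason is that a few additional units can be hidden in the Poisson fluctuations of the next $J$ departures.

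\begin{lemma}\label{lem:B}
In the setting of Lemma~\ref{lem:reg}, let $u\in\cU$ and $F=\bE\,u(\Pi(G))$. Then
\[
\int B\,dG\le C\Big(\eps^{-2}Jq\log T+\frac{F}{\eps\sqrt J}\Big).
\]
\end{lemma}

\begin{proof}
Since $G(\infty)=\infty$, we can choose times $\tau_i$ with $G(\tau_i)=iJ$ for $i\ge1$. As $\lambda\le1$, we have $\tau_{i+1}-\tau_i\ge J$. Define
\[
b(\tau)=\bE\,\nabla_\tau u(\Pi(G)^\tau),\qquad b_i=b(\tau_i),\qquad P_i=\mu_{\tau_i}(\nabla_{\tau_i}u),\qquad\eta_i=\int_{\tau_i}^{\tau_{i+3}}|e| .
\]
The numbers $b_i$ and $P_i$ lie in $[0,1]$ and vanish once $\tau_i>t_*$. The function $b$ is nonincreasing, and $\lambda b$ is the derivative of $\bE\,u(\Pi(G)^\tau)$. Thus
\begin{equation}\label{eq:sumb}
J\sum_{i\ge1}b_i\le\int b\,dG=F .
\end{equation}
We claim that for $\tau\in[\tau_i,\tau_{i+1}]$,
\begin{equation}\label{eq:cell}
B(\tau)\le2(P_i-P_{i+3})+Cb_i\Big(\eta_i+\frac1{\eps\sqrt J}\Big).
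\end{equation}

\emph{Step 1: Changing the interpolation time.} Under all the laws $\mu_{\tau'}$ with $\tau'\in[\tau_i,\tau_{i+3}]$, the part $X^{\tau_i}$ has the same distribution and is independent of the rest of $X$. By \eqref{eq:dmu}, applied to indicator functions, the distributions of the rest differ by at most $2\eta_i$ in total variation. Call a function $f$ \emph{dominated} if $0\le f(X)\le\nabla_{\tau_i}u(X^{\tau_i})$. By conditioning on $X^{\tau_i}$, the means of a dominated function under these laws differ by at most $2\eta_ib_i$.

\emph{Step 2: Concavity.} Let $p=\pi_{\lambda(\tau)}(\varphi_\tau)$. An extra unit placed in the queue at time $\tau$ leaves after $\tau_i$, so Step 1 gives
\begin{equation}\label{eq:pup}
p\le\mu_\tau(\nabla_{\tau_i}u)\le P_i+2\eta_ib_i .
\end{equation}
The function $U(r)=\pi_{\lambda(\tau)}(\psi_\tau(\cdot+r))$ is concave, and $U(1)-U(0)=p$. For $n\ge1$ we therefore have
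\[
\varphi_\tau(n)\ge U(n+1)-U(n)\ge\frac{U(2n)-U(n)}{n}\ge\frac{U(2n)-U(0)}{n}-p ,
\]
and so
\begin{equation}\label{eq:conc}
p-\varphi_\tau(n)\le2\Big(p-\frac{U(2n)-U(0)}{2n}\Big).
\end{equation}

\emph{Step 3: Hiding $2n$ units.} Add $2n$ low-priority units to the queue at time $\tau$. They add $2n$ points to $X$, none later than the first time at which the enlarged queue is empty. This queue is dominated by one with the constant input rate $\bar\lambda=1-\eps/2$. For that queue, the mean passage time from $r$ to $r-1$ is $\sum_{l\ge r}\pi_{\bar\lambda}(l)/(v(r)\pi_{\bar\lambda}(r))\le C/\eps$. The enlarged queue starts with mean at most $2n+C/\eps$. By Markov's inequality, the event that it has not emptied by $\tau_{i+2}$ has probability at most $C(n+\eps^{-1})/(\eps J)$. This event is independent of $X^{\tau_i}$.

Let $\Xi$ consist of $2n$ independent points with law $dG/J$ on $(\tau_{i+2},\tau_{i+3}]$, and set
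\[
\Delta(X)=\frac{\bE_\Xi\,u(X+\Xi)-u(X)}{2n}.
\]
The function $\Delta$ is dominated. If the queue empties in time, moving the added points to $\Xi$ can only lower $u$. With Step 1, this gives
\[
\frac{U(2n)-U(0)}{2n}\ge\mu_{\tau_{i+3}}(\Delta)-2\eta_ib_i-\frac{C(n+\eps^{-1})}{\eps J}\,b_i .
\]
Next, $\Delta(X)\ge\bE_\Xi\nabla_{\tau_{i+3}}u(X+\Xi)$. Under $\mu_{\tau_{i+3}}$, the points in $(\tau_{i+2},\tau_{i+3}]$ form a Poisson process that is independent of all the other points. Adding $\Xi$ only shifts their number, a Poisson variable with mean $J$, by $2n$. This changes the law by at most $2n/\sqrt J$ in total variation. Conditioning on the other points, we find
\[
\mu_{\tau_{i+3}}(\Delta)\ge P_{i+3}-2nb_i/\sqrt J .
\]
Insert the last two bounds and \eqref{eq:pup} into \eqref{eq:conc}. For $n=0$, use $\varphi_\tau(0)\ge\varphi_\tau(1)$. Now average over $n\sim\pi^\sharp_{\lambda(\tau)}$, whose mean is at most $C/\eps$. Since $J\ge\eps^{-2}$, this proves \eqref{eq:cell}.

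\emph{Step 4: Summation.} The terms $P_i-P_{i+3}$ telescope. Using $B\le1$ before $\tau_1$, and \eqref{eq:sumb}, we get
\[
\int B\,dG\le7J+CJ\sum_ib_i\eta_i+\frac{CF}{\eps\sqrt J}.
\]
Now $e$ is the time derivative of $\Gamma=\int_0^\lambda\ell(x)\,dx/x$, and $0\le\Gamma\le C\eps^{-2}$. Since $|e|=2(\sg e)_+-\sg e$, the second bound in \eqref{eq:ebound} gives
\[
\eta_i\le C\eps^{-2}(q/i+J/T)-\sg[\Gamma(\tau_{i+3})-\Gamma(\tau_i)].
\]
As $b_i$ is nonincreasing, summation by parts shows that the last term contributes at most $C\eps^{-2}$ to $\sum_ib_i\eta_i$. By \eqref{eq:sumb}, $\sum_ib_i/i\le1+\log T+F/(JT)$. Since $q\le CJ$, we obtain
\[
\sum_ib_i\eta_i\le C\eps^{-2}(q\log T+F/T).
\]
The lemma follows because $\eps^{-2}J/T\le1/(\eps\sqrt J)$.
\end{proof}

\begin{theorem}\label{th:main}
There is a constant $C$, depending only on $S$, with the following property. For every sequence of thresholds in $\{1,\dots,S\}$, every measurable and locally bounded input rate $c_0\ge0$, and all $k\ge1$, $t\ge0$, and $0<\eps\le\frac12$, the initially empty system satisfies
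\[
\bE\,|D_k(t)-H_k(t)|\le\eps H_k(t)+C\eps^{-10}\log^8(k/\eps).
\]
In particular, with $L=\log(2+k+H_k(t))$,
\[
\bE\,|D_k(t)-H_k(t)|\le C\big(H_k(t)^{10/11}L^{8/11}+L^8\big).
\]
\end{theorem}

\begin{proof}
Let $t_*=t$, $H=H_k(t_*)$, $\eps\le\eps_0$, and $\mathcal E=\eps^{-10}L_\eps^8$. In the notation \eqref{eq:uj}, we will show that
\begin{equation}\label{eq:goal}
|\bE f(D_k(t_*))-F_k(H_k)|\le C(\eps H+\mathcal E)
\end{equation}
for $f(n)=n$ and for $f(n)=\min\{n,H\}$. Since $|n-H|=n+H-2\min\{n,H\}$, this gives
\[
\bE|D_k(t_*)-H|\le\sqrt H+C(\eps H+\mathcal E).
\]
As $\sqrt H\le\eps H+\eps^{-1}$, the first assertion follows on replacing $\eps$ by $\eps/C$. For the second, take $\eps=\min\{\frac12,(L^8/H)^{1/11}\}$.

\emph{Case 1: $c_0\le1-\eps$.} We may change the input after $t_*$, so Lemma~\ref{lem:reg} applies. Let $G_j$ be the response of stage $j$ to $I_{j-1}$. By \eqref{eq:one}, the first bound in \eqref{eq:ebound}, Lemma~\ref{lem:B}, and \eqref{eq:param},
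\[
\sg\big[F_{j-1}(I_{j-1})-F_j(G_j)\big]\le\frac{Cq}{n_j(s_j)}\int B\,dG_j\le\omega_j\big(\eps F_j(G_j)+\mathcal E\big),\qquad\omega_j=\frac{C}{n_j(s_j)L_\eps}.
\]
The weights satisfy $\sum_{j\le k}\omega_j\le CS(1+\log k)/L_\eps\le C$, and $\eps\omega_j\le1$ if $\eps_0$ is small. Since $\sg(I_j-G_j)\ge0$, we obtain, with the sign shown as a superscript,
\[
F_{j-1}(I^+_{j-1})\le(1+\eps\omega_j)F_j(I_j^+)+\omega_j\mathcal E,\qquad
F_{j-1}(I^-_{j-1})\ge(1-\eps\omega_j)F_j(I_j^-)-\omega_j\mathcal E .
\]
We iterate these inequalities. At stage $i$ we use $I_i^-\le H_i\le I_i^+$. At stage $k$ we use \eqref{eq:close}, Lemma~\ref{lem:U}, and $F_k(H_k)\le H$. The result is
\begin{equation}\label{eq:case1}
|F_i(H_i)-F_k(H_k)|\le C(\eps H+\mathcal E),\qquad0\le i\le k .
\end{equation}
For $i=0$, this is \eqref{eq:goal}.

\emph{Case 2: General input.} For $t\ge0$, let $\hat H(t)=\min_{0\le x\le t}[H_0(x)+t-x]$. This function is nondecreasing, with slope at most one. Let $H_j^\eps$ solve \eqref{eq:closure} with $H_0^\eps=(1-\eps)\hat H$; Case 1 applies to this input. We have $H_1\le\hat H$, because $H_1\le H_0$ and $H_1'\le1$. Thus
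\begin{equation}\label{eq:H1}
H_1^\eps\ge H_0^\eps-m_1(1-\eps)\ge(1-\eps)H_1-C/\eps .
\end{equation}
Comparison and the concavity of the $\Phi_j$ give $(1-\eps)H_k-C/\eps\le H_k^\eps\le H_k$. By Lemma~\ref{lem:U}, $|F_k(H_k^\eps)-F_k(H_k)|\le\eps H+C/\eps$. Since $\bE f(D_k(t_*))=F_0(H_0)\ge F_0(H_0^\eps)$, the lower bound in \eqref{eq:goal} follows from \eqref{eq:case1}.

For the upper bound, we compare $D_1$ with a Poisson stream. For a unit-rate Poisson process $\cN$, let $\Omega(\cN)=\sup_{h\ge0}(|\cN(h)-h|-\eps h)$. The exponential martingale inequality gives $\bE\,\Omega(\cN)\le C/\eps$. Write $D_0=\cN_1(H_0)$, and realize the departures from stage 1 as a subset of the rings of a unit-rate Poisson clock.

On the open set $O=\{H_0>\hat H\}$, the function $\hat H$ has slope one. The number of rings in $O\cap[0,t]$ is $\cN_2(|O\cap[0,t]|)$ for a unit-rate process $\cN_2$, and $|O\cap[0,t]|\le\hat H(t)$. Let $x$ be the last time in $[0,t]$ outside $O$, so that $\hat H(t)=H_0(x)+t-x$. Then $D_1(t)$ is at most $D_0(x)$ plus the number of rings in $(x,t]$. Hence, for all $t$,
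\[
D_1(t)\le(1+3\eps)\hat H(t)+\Omega(\cN_1)+2\Omega(\cN_2)\le\cN_1\big((1+5\eps)\hat H(t)\big)+2\Omega(\cN_1)+2\Omega(\cN_2).
\]
By Lemma~\ref{lem:U} and the first inequality in \eqref{eq:H1},
\[
\bE f(D_k(t_*))=\bE\,u_1(D_1)\le F_1\big((1+5\eps)\hat H\big)+C/\eps\le(1+C\eps)F_1(H_1^\eps)+C/\eps .
\]
Applying \eqref{eq:case1} with $i=1$ completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{remark}
Since $\sum_{i<j\le k}\sigma_j=D_i-D_k$ and $\sum_{i<j\le k}\rho_j=H_i-H_k$, Theorem~\ref{th:main} also controls the occupancy profile. For example, take $N$ stages, $t=O(N)$, and $\delta>0$. The averages of $\sigma_j(t)$ and $\rho_j(t)$ over any $N^{10/11+\delta}$ consecutive stages $j\ge2$ then differ by $o(1)$ in $L^1$, uniformly in the input.
\end{remark}

\section{The Leading Front with Stage-Dependent Throttling}\label{sec:front}

Throughout this section we make the following assumption, and constants may depend on $c_0$ and on the sequence $(s_k)$.
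\begin{enumerate}[label=(F)]
\item\label{F} The input rate is a constant $c_0>0$ for $t\ge0$. Each value in $\{1,\dots,S\}$ has a limiting frequency in the sequence $(s_k)$. The smallest threshold $s=\min_ks_k$ is at least two and has positive frequency.
\end{enumerate}
The conditions on $(s_k)$ hold almost surely for i.i.d.\ thresholds in $\{2,\dots,S\}$. Define
\[
M_k=\sum_{j\le k}s_j,\qquad V_k=\sum_{j\le k}s_j^2,\qquad\alpha=\frac{s-1}{2s},\qquad
A_k=\frac1s\bigg(\frac{s!\,V_k^{(s+1)/2}}{n_k(s)}\bigg)^{1/s}.
\]
Here $M_k$ and $V_k$ are the mean and variance of the travel time of a unit that never waits. The ratios $V_k/k$ and $A_k/k^\alpha$ have positive limits.

We use the following result, which is \cite[Theorem 1.3]{BVD} with exponent $s+1$, after a linear change of variables. The equation
\begin{equation}\label{eq:HJ}
W_r=\tfrac12W_{zz}-|W_z|^{s+1},\qquad r>0,\ z\in\R,
\end{equation}
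has a self-similar solution $r^\alpha\Psi(z/\sqrt r)$ such that, for some constants $\gamma_s,\gamma_s'>0$,
\begin{equation}\label{eq:tails}
\Psi(z)\sim\gamma_s'\,z^{1+1/s}\qquad\text{and}\qquad\Psi(-z)\sim\gamma_s\,z^{-1-2\alpha}e^{-z^2/2}\qquad\text{as }z\to\infty .
\end{equation}
The profile satisfies $\frac12\Psi''+\frac z2\Psi'-\alpha\Psi=|\Psi'|^{s+1}$. It is positive near $-\infty$, where it tends to zero, and $\Psi''>0$ at any critical point where $\Psi>0$. Hence $\Psi$ is increasing.

\subsection{Shape of the Front}

Let $h_j(y)=H_j(M_j+y)$. By the proof of Theorem~\ref{th:mono}, $h_j$ is convex. Let $E_j$ be independent standard exponential variables, and put $\xi_{i,k}=\sum_{i<j\le k}s_j(1-E_j)$. Equation \eqref{eq:closure} reads $H_j+s_jH_j'=H_{j-1}-g_j(H_j')$. Inverting the left-hand side and iterating, we get
\begin{equation}\label{eq:duhamel}
h_k(y)=\bE\,h_i(y+\xi_{i,k})-\sum_{j=i+1}^k\bE\,g_j\big(h_j'(y+\xi_{j-1,k}-s_j)\big).
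\end{equation}
Since $s_j\ge s$, Lemmas~\ref{lem:stat} and \ref{lem:slope} give, for all large $j$,
\begin{equation}\label{eq:gbound}
g_j(h_j')\le Cw_s(h_j')\le C(h_j+1)/j .
\end{equation}

\begin{lemma}\label{lem:apriori}
For all $y\in\R$, all large $j$, and all small $\lambda,\theta>0$,
\begin{gather}
\lambda y-Cj\lambda^{s+1}\le h_j(y)\le C\big(j^\alpha+j^{-1/s}y_+^{1+1/s}\big),\label{eq:poly}\\
h_j(y)\le C\theta^{-2\alpha}\exp\big(\theta y+\theta^2V_j/2\big)\qquad\text{if }j\ge\theta^{-2}.\label{eq:exp}
\end{gather}
\end{lemma}

\begin{proof}
The lower bound follows by comparison with the solution $\lambda t-\sum_{i\le j}m_i(\lambda)$ of \eqref{eq:closure}. For the upper bounds, integrating $(h_j')^{s+1}\le C(h_j+1)/j$ gives
\begin{equation}\label{eq:integrated}
h_j(y)\le C\big[h_j(y')+1+j^{-1/s}(y-y')^{1+1/s}\big],\qquad y\ge y' .
\end{equation}
Let $\|h\|_\theta=\sup_ye^{-\theta y}h(y)$. We have $\bE\,e^{\theta\xi_{i,k}}\le e^{\theta^2(V_k-V_i)/2}$ for $\theta>0$, so \eqref{eq:duhamel} implies
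\begin{equation}\label{eq:norm}
\|h_k\|_\theta\le e^{\theta^2(V_k-V_i)/2}\|h_i\|_\theta .
\end{equation}
These norms are finite because $h_0(y)=c_0y_+$.

Set $x_k=\|h_k\|_{1/\sqrt k}$. For large $k$, let $\theta=k^{-1/2}$ and $i=\lfloor k/4\rfloor$, so that $h_i(y)\le x_ie^{2\theta y}$ for $y\le0$. Fix $Q>0$. We use this bound for $y\le-Q/\theta$, and \eqref{eq:integrated} with $y'=-Q/\theta$ for larger $y$. Together with \eqref{eq:norm}, this gives $x_k\le Ce^{-Q}x_i+C_Qk^\alpha$. Choose $Q$ such that $Ce^{-Q}\le1$. Since $\alpha>0$, iteration yields $x_k\le Ck^\alpha$.

The upper bound in \eqref{eq:poly} now follows from \eqref{eq:integrated} with $y'=0$. Finally, for small $\theta$, let $i=\lfloor\theta^{-2}\rfloor$. Using the bound on $x_i$ for $y\le0$ and \eqref{eq:poly} for $y>0$, we get $\|h_i\|_\theta\le C\theta^{-2\alpha}$. Then \eqref{eq:norm} gives \eqref{eq:exp}.
\end{proof}

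\begin{theorem}\label{th:front}
Assume \ref{F}. For every $z\in\R$, as $k\to\infty$,
\[
\frac{D_k(M_k+z\sqrt{V_k})}{A_k}\to\Psi(z)\quad\text{in }L^1,\qquad
\frac{\sqrt{V_k}}{A_k}\,\bE\,v_k\big(\sigma_k(M_k+z\sqrt{V_k})\big)\to\Psi'(z).
\]
Moreover, $h_k(z\sqrt{V_k})/A_k\to\Psi(z)$.
\end{theorem}

\begin{proof}
\emph{Compactness.} Let $W^k(r,z)=h_{\lfloor rk\rfloor}(z\sqrt{V_k})/A_k$. For $r$ in a compact subset of $(0,\infty)$, these functions are convex in $z$. By \eqref{eq:poly}, they and their $z$-derivatives are bounded by a fixed polynomial in $|z|$. By \eqref{eq:duhamel} and \eqref{eq:gbound}, $|W^k(r,z)-W^k(r',z)|\le C(|r-r'|+1/k)^{1/2}$ on compact sets. Thus every subsequence has a further subsequence that converges locally uniformly to a continuous function $W$, convex and nondecreasing in $z$. Optimizing over $\lambda$ in \eqref{eq:poly}, we find
\begin{equation}\label{eq:class}
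C^{-1}r^{-1/s}z_+^{1+1/s}\le W(r,z)\le C\big(r^\alpha+r^{-1/s}z_+^{1+1/s}\big).
\end{equation}
By \eqref{eq:exp} with $\theta=j^{-1/2}$, $W(r,z)\to0$ as $z\to-\infty$, locally uniformly in $r$.

\emph{The limit equation.} Let $(j/k,z_k)\to(r',z)$, where $W(r',\cdot)$ is differentiable at $z$. By convexity, $W^k_z(j/k,z_k)\to W_z(r',z)$. Lemma~\ref{lem:stat}(i) and the definition of $A_k$ then give
\[
\frac{n_k(s)}{A_k}\,g_j\big(h_j'(z_k\sqrt{V_k})\big)=\mathbf 1\{s_j=s\}\,W_z(r',z)^{s+1}+o(1).
\]
By \eqref{eq:gbound}, the left-hand side is bounded by a fixed polynomial in $|z_k|$. The variables $\xi_{\lfloor r'k\rfloor,\lfloor rk\rfloor}/\sqrt{V_k}$ have bounded moments and converge to a centered Gaussian with variance $r-r'$. The measures $n_k(s)^{-1}\sum_{j:s_j=s}\delta_{j/k}$ converge locally to Lebesgue measure. We may therefore pass to the limit in \eqref{eq:duhamel}. With $P_r$ denoting the semigroup generated by $\frac12\partial_z^2$, the result is
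\[
W(r,\cdot)=P_{r-r_0}W(r_0,\cdot)-\int_{r_0}^rP_{r-r'}\big[W_z(r',\cdot)^{s+1}\big]\,dr',\qquad0<r_0<r .
\]
Since $W_z$ is locally bounded, interior parabolic regularity shows that $W$ is a classical solution of \eqref{eq:HJ}.

\emph{Uniqueness.} Let $W$ and $\tilde W$ be classical solutions that are nondecreasing in $z$, satisfy \eqref{eq:class}, and vanish at $z=-\infty$ locally uniformly in $r$. With $C$ as in \eqref{eq:class} and $\delta>0$, put
\[
Z(r,z)=W(\delta+r,z)-\tilde W(C^{-2s}\delta+r,z)-C\delta^\alpha .
\]
Then $Z(0,\cdot)\le0$, and $Z_r=\frac12Z_{zz}-bZ_z$ for some function $b\ge0$. For $\eta>0$ and bounded $r$, the function $Z-\eta e^{z+r}$ is negative for large $|z|$. At a positive maximum we would have $Z_r\ge\eta e^{z+r}\ge Z_{zz}$ and $Z_z>0$, which contradicts the equation. Hence $Z\le0$. Letting $\delta\to0$ gives $W\le\tilde W$, and equality follows by symmetry. By \eqref{eq:tails}, $r^\alpha\Psi(z/\sqrt r)$ belongs to this class. So it is the only possible limit, and the last assertion of the theorem follows.

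\emph{The stochastic model.} Since $A_k$ grows like a power of $k$, Theorem~\ref{th:main} gives the convergence in $L^1$. The derivative of $\bE D_k(t)$ is $\bE\,v_k(\sigma_k(t))$. It is nondecreasing in $t$, because starting the input earlier only adds units under the coupling of Lemma~\ref{lem:U}. Convergence of convex functions to a differentiable limit implies convergence of their derivatives, which proves the remaining assertion.
\end{proof}

\subsection{Time of the First Output}

\begin{theorem}\label{th:gumbel}
Assume \ref{F}, and let $\cT_k$ be the time of the first departure from stage $k$. With $\gamma_s$ as in \eqref{eq:tails}, define $\beta_k>0$ for large $k$ by
\[
\beta_k^2=2\log(\gamma_sA_k)-(1+2\alpha)\log(2\log A_k).
\]
Then, for every $x\in\R$,
\[
\lim_{k\to\infty}\Pr\Big[\cT_k>M_k-\sqrt{V_k}\,(\beta_k+x/\beta_k)\Big]=\exp(-e^{-x}).
\]
In particular, $(M_k-\cT_k)/\sqrt{V_k\log k}\to\sqrt{1-1/s}$ in probability.
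\end{theorem}

\begin{proof}
The idea is that the first unit separates from the front after about $k/\log k$ stages and then travels without waiting. Put $z=\beta_k+x/\beta_k$, $\theta=z/\sqrt{V_k}$, $y_k=-z\sqrt{V_k}$, and $t_k=M_k+y_k$. Then
\begin{equation}\label{eq:norming}
\gamma_sA_kz^{-1-2\alpha}e^{-z^2/2}\to e^{-x}.
\end{equation}
Fix a large $Q$, and let $i$ be the first index with $\theta^2V_i\ge Q$. Then $\theta^2V_i\to Q$, $i\to\infty$, and $i/k\to0$.

\emph{Step 1: Free motion after stage $i$.} Let $p_j$ be the density of $y_k+\xi_{j,k}$ under the law tilted by $e^{\theta\xi_{j,k}}$. Since $k\theta^3\to0$, we have, uniformly in $j<k$ and in $f\ge0$,
\begin{equation}\label{eq:tilt}
\bE f(y_k+\xi_{j,k})=(1+o(1))\,e^{-z^2/2-\theta^2V_j/2}\int f(y)e^{-\theta y}p_j(y)\,dy .
\end{equation}
Under the tilted law, the $E_j$ remain independent exponential variables. The density $p_j$ has mean $-\theta V_j+O(\log k)$ and variance $(1+o(1))(V_k-V_j)$. By the local central limit theorem, $p_j\le C/\sqrt k$ for $j\le k/2$, and $\sqrt{2\pi V_k}\,p_i(\zeta\sqrt{V_i})\to1$ for each fixed $\zeta$.

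By \eqref{eq:exp}, applied with $\theta/2$ and with $2\theta$, we have $h_i(y)e^{-\theta y}\le C_QA_ie^{-\theta|y|/2}$. Also $V_i/V_k\sim Q/z^2$ and $A_i/A_k\sim(Q/z^2)^\alpha$. Theorem~\ref{th:front}, \eqref{eq:norming}, and dominated convergence now give
\begin{equation}\label{eq:free}
\bE\,h_i(y_k+\xi_{i,k})\to\Lambda_Q:=\frac{e^{-x}}{\gamma_s}\,\frac{Q^{\alpha+1/2}e^{-Q/2}}{\sqrt{2\pi}}\int\Psi(\zeta)e^{-\sqrt Q\,\zeta}\,d\zeta .
\end{equation}
By \eqref{eq:tails} and Laplace's method, $\Lambda_Q\to e^{-x}$ as $Q\to\infty$.

\emph{Step 2: Upper bound on the probability.} Let $j>i$. We claim that
\[
g_j(h_j'(y))\le C\big(\theta h_j(y+1/\theta)\big)^{s+1}.
\]
If $h_j'(y)\le\frac12$, this follows from the convexity of $h_j$. Otherwise, \eqref{eq:gbound} shows that $h_j(y)\ge j/C$. It then bounds the left-hand side by $C(h_j(y)/j)^{s+1}$, and $1/j\le\theta$.

Now apply \eqref{eq:exp} with parameter $\theta/(2s+2)$ for $y>0$ and $3\theta/(2s+2)$ for $y\le0$. Since $s\ge2$, we get
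\[
g_j(h_j'(y-s_j))\le C\theta^{2-2\alpha}\exp\big(\theta y-\theta|y|/2+3\theta^2V_j/8\big).
\]
For $j\le k/2$ we have $\int e^{-\theta|y|/2}p_{j-1}(y)\,dy\le C/z$. For $j>k/2$ this integral is at most one, and $e^{-\theta^2V_j/16}\le C/z$. Hence, by \eqref{eq:tilt} and \eqref{eq:norming}, the sum in \eqref{eq:duhamel} at $y=y_k$ is at most
\[
C\theta^{-2\alpha}z^{-1}e^{-z^2/2}\sum_{j>i}\theta^2e^{-\theta^2V_j/16}\le Ce^{-x}e^{-Q/16},
\]
with $C$ independent of $Q$. Using \eqref{eq:free} and letting $Q\to\infty$, we find $\liminf H_k(t_k)\ge e^{-x}$. By Theorem~\ref{th:mono}, $\limsup\Pr[\cT_k>t_k]\le\exp(-e^{-x})$.

\emph{Step 3: Lower bound on the probability.} Attach independent service times to each unit at each stage, and serve units in order of arrival. A unit spends at least its service time at each stage. Call a unit \emph{fast} if its departure time from stage $i$, plus its service times at stages $i+1,\dots,k$, is at most $t_k$. If no unit is fast, then $\cT_k>t_k$. Given $D_i$, units are fast independently, with probabilities whose sum is
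\[
\Sigma=\bE\big[d(y_k+\xi_{i,k})\,\big|\,D_i\big],\qquad d(y)=D_i(M_i+y).
\]
We show that $\Sigma\to\Lambda_Q$ in $L^1$. By \eqref{eq:tilt} and \eqref{eq:free}, it is enough to prove that
\begin{equation}\label{eq:L1}
\frac{\theta}{A_i}\int\bE|d(y)-h_i(y)|\,e^{-\theta y}\,dy\to0 .
\end{equation}
Let $y_*=2\sqrt{V_i\log k}$, so that $e^{\theta y_*}=k^{o(1)}$. By Theorem~\ref{th:main}, the range $y\ge-y_*$ contributes at most $C_Q\eps+C_\eps k^{o(1)}/A_i$, for any fixed $\eps$. Next, both $\bE\,d(y)$ and $h_i(y)$ are at most $c_0\bE(y+\xi_{0,i})_+$, the first by ignoring waiting times and the second by \eqref{eq:duhamel}. With $\theta'=y_*/V_i$, this is at most
\begin{equation}\label{eq:far}
(c_0/\theta')\,k^{-2}e^{\theta'(y+y_*)}.
\end{equation}
Since $\theta'\ge2\theta$ for large $k$, the range $y<-y_*$ contributes $o(1)$. This proves \eqref{eq:L1}.

By \eqref{eq:far}, $d(-y_*)=0$ with probability tending to one. On this event, each unit is fast with conditional probability at most $\Pr[\xi_{i,k}\ge z\sqrt{V_k}-y_*]$. This tends to zero, because $y_*\le C_Q\sqrt{V_k}$. Therefore the probability that no unit is fast tends to $e^{-\Lambda_Q}$. Letting $Q\to\infty$ gives $\liminf\Pr[\cT_k>t_k]\ge\exp(-e^{-x})$.

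The last assertion follows from $\beta_k^2\sim2\alpha\log k=(1-1/s)\log k$.
\end{proof}

\begin{remark}
Under \ref{F}, the front reaches stage $k$ at time $M_k+o(k)$. Its speed therefore depends only on the average threshold, as observed numerically in \cite{DBHT}. The exponent and the profile, however, are set by the smallest threshold. For the i.i.d.\ thresholds in $\{4,5,6\}$ used in \cite{DBHT}, the front holds on the order of $k^{3/8}$ units, compared with $k^{2/5}$ for the constant threshold $5$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For initially empty multi-stage queues with a common maximum rate and bounded thresholds, we have shown that the pointwise stationary closure predicts the cumulative flow under any locally bounded input. The number of stages enters the error bound only through a logarithm. Under assumption \ref{F}, this bound also determines the shape of the leading front and the law of the first output.

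Several questions remain open. We do not expect the exponent $10/11$ to be optimal; Poisson fluctuations rule out any exponent below $1/2$. Theorem~\ref{th:main} controls cumulative flows and block averages, and it does not give pointwise approximations of the mean or variance of a single $\sigma_k$. The front theorems exclude systems that contain single-server stages. Finally, our argument uses the serial structure of the model, and it does not cover the coupled processors proposed in \cite{DBHT}.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Write $\pi=\pi_\lambda$. For $n\ge s$ we have $\pi(n)=\pi(s)\lambda^{n-s}$. The normalizing sum is therefore $P(\lambda)/(1-\lambda)$, where $P$ is a polynomial that is positive on $[0,1]$, with $P(0)=1$ and $P(1)=s^s/s!$. Since $n=s\,v(n)+(n-s)_+$ and $\pi(v)=\lambda$,
\[
g(\lambda)=\sum_{n>s}(n-s)\pi(n)=\frac{s^s}{s!}\,\frac{\lambda^{s+1}}{(1-\lambda)P(\lambda)} .
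\]
This gives the estimates for $g$ and $m$. As $\ell=\lambda g'-g$, it also shows that $\ell/w_s$ extends smoothly to $[0,1]$ and is positive at both endpoints.

Let $y(n)=\pi(n)^{-1}\sum_{i>n}(i-m)\pi(i)$. Summation by parts gives
\begin{equation}\label{eq:parts}
\lambda\frac{d}{d\lambda}\pi(\psi)=\sum_n(n-m)\psi(n)\pi(n)=\pi(y\varphi),
\end{equation}
and in particular $\pi(y)=\chi$. We claim that $y$ is strictly increasing. For $n\ge s$, this follows from $y(n)=\sum_{j\ge1}(n+j-m)\lambda^j$. In general, $v(n)y(n-1)-\lambda y(n)=\lambda(n-m)$, where the first term is absent if $n=0$. Subtracting consecutive identities gives, for $0\le n<s$,
\[
\lambda[y(n+1)-y(n)]=v(n)[y(n)-y(n-1)]+y(n)/s-\lambda .
\]
Since $y(0)=m>s\lambda$, the claim follows by induction.

Consequently $\ell=\pi(y-m)>0$ on $(0,1)$. Hence $\ell\asymp w_s$, $\chi=m+\ell\asymp\lambda/(1-\lambda)^2$, and $\lambda\ell'/\ell\le C/(1-\lambda)$. Define $\pi^\sharp_\lambda(n)=\pi(n)(y(n)-m)/\ell$. This probability distribution has an increasing density with respect to $\pi$, so it is stochastically larger than $\pi$, and \eqref{eq:parts} becomes \eqref{eq:cov}.

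Finally, take $\psi(n)=n(n-1)/2$ in \eqref{eq:cov}. Then $\pi(\psi)=(\ell+m^2)/2$ and $\varphi(n)=n$, so the mean of $\pi^\sharp_\lambda$ equals $m+\lambda\ell'/(2\ell)$. This is at most $C/(1-\lambda)$. It is also at least $m$, and therefore $\lambda m''=\ell'\ge0$.
\end{proof}

\end{document}
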